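# A single-residue proof of the complex spatial frequency formula for optimal control of the reaction-diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-horizon linear quadratic regulator (LQR), with unit weights, for $\phi_t=\phi_{xx}-c\phi+u$, $c\ge0$, on a finite interval with prescribed Dirichlet data. Li, Fokas, and Savla expressed the optimal control as a sum of three integrals over spatial frequency, two of them along a complex contour. We give a short, self-contained proof of their formula, after correcting a misprint in the third integral. The three integrals merge into one, whose integrand solves a two-point boundary value problem in space. By Green's identity, each sine coefficient of this integral is a Cauchy integral around a single pole, and the residue is the optimal control of that mode. The proof applies to continuous initial data and to continuous, bounded, square-integrable boundary data. It also yields the Toeplitz plus Hankel feedback form, with corrected sign and normalization.

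**Index Terms.** Distributed parameter systems, optimal control, unified transform, Green's identity.

## I. Introduction

Regulating the temperature of a rod, or the concentration in a reactor, by sources spread over its length is a basic problem in the control of partial differential equations (PDEs). With a quadratic cost, existence and uniqueness of the optimal control are classical [1], [2]. Explicit formulas are rarer. On the whole line they follow from the Fourier transform [3]. On an interval with zero boundary data they follow from a spatially invariant embedding, which also shows that the feedback kernel is Toeplitz plus Hankel [4].

Li, Fokas, and Savla [5] treated nonzero boundary data by the unified transform [6], [7]. Their main result, [5, Theorem 2], represents the optimal control of the reaction-diffusion equation by contour integrals that contain only the prescribed data. We know of two routes to this formula.

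The first is the derivation in [5]. It solves a Hamilton–Jacobi–Bellman equation and matrix Riccati equations at every real frequency, deforms the resulting integrals, and removes the unknown Neumann values through global relations. Its frequency-wise optimization treats those values as independent of the control. Section III shows that this step is not valid as it stands.

The second route is classical and is indicated in [5, Sections III-B and VI]. One solves the problem in a sine series and then matches the series with the integrals. The matching indents the contour at all zeros of $\sin\kappa L$, cancels a principal value integral against the integral on the real line, and sums infinitely many residues. For nonzero boundary data, the series obtained in this way in [5] does not converge.

Our proof keeps the reduction to sine modes but never sums them. It has three steps. First, we merge the three integrals into one. Second, we observe that the new integrand solves a two-point boundary value problem, so that Green's identity gives its sine coefficients. Third, we integrate one coefficient at a time, which leaves a single pole. No Riccati differential equation, unknown boundary value, principal value, or series of residues appears. Besides elementary integration theory, we use only Parseval's identity and the residue theorem.

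The ingredients are not new. Lemma 1 is the standard solution of a scalar LQR problem with a known input [8], verified by the usual adjoint argument [1]. Contour integration of Green's functions is a classical method, developed by Birkhoff [9] among others, and the relation of the unified transform to Green's functions and spectral theory is studied in [10], [11]. The closest use in control that we know is by Yakoubi and Lenczner [12], who write the Riccati operator as a function of a self-adjoint operator and approximate it by a Cauchy integral; see also [13]. Our contribution is to recognize the whole formula of [5], including its boundary terms, as one integral of this kind, and to draw a short proof from that fact.

Section II states the problem, and Section III examines an example. Section IV solves the problem for one mode. Section V proves the integral representation, and Section VI deduces the feedback form. Section VII concludes.

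Throughout, functions are complex-valued, $k$ is a real frequency, and $\kappa$ is a complex one. For $m\in\mathbb Z$ we put $k_m=m\pi/L$. For a function $f$ on $[0,L]$ we write

$$
\hat f(\kappa)=\int_0^L e^{-i\kappa x}f(x)\,dx,\qquad f_m=\int_0^L f(x)\sin(k_mx)\,dx\quad(m\ge1).
$$

The norm of $L^2(0,\infty)$ is $\|\cdot\|$. Arguments of functions are omitted when no confusion can arise.

## II. Problem formulation

Let $L>0$, $c\ge0$, and $\Omega=(0,L)\times(0,\infty)$. The system is

$$
\phi_t=\phi_{xx}-c\phi+u,\qquad \phi(x,0)=\phi_0(x),\quad \phi(0,t)=g(t),\quad \phi(L,t)=h(t). \tag{1}
$$

We minimize, over $u\in L^2(\Omega)$, the cost

$$
J(u)=\int_0^\infty\!\!\int_0^L\big(|\phi|^2+|u|^2\big)\,dx\,dt. \tag{2}
$$

**Assumption 1.** The function $\phi_0$ is continuous on $[0,L]$. The functions $g$ and $h$ are continuous, bounded, and square-integrable on $[0,\infty)$.

*Remark 1.* This includes the setting of [5], where the data are smooth and $g,h$ vanish after a finite time. We need no compatibility at the corners of $\Omega$.

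As in [5], define

$$
w(\kappa)=\kappa^2+c,\qquad \omega(\kappa)=\sqrt{w^2+1},\qquad p(\kappa)=\omega-w=\frac1{\omega+w},
$$

with the principal square root. Two integrations by parts give Green's identity for $f\in C^2[0,L]$:

$$
(-f'')_m=k_m^2f_m-k_m\big[f(0)-(-1)^mf(L)\big]. \tag{3}
$$

Put $a_m=(\phi_0)_m$ and $v_m=k_m[g-(-1)^mh]$. By (3), a classical solution of (1) satisfies

$$
\phi_m'=-w(k_m)\phi_m+u_m+v_m,\qquad \phi_m(0)=a_m,\qquad m\ge1. \tag{4}
$$

This is the usual weak form of (1), and we take it as the definition of the state for every $u\in L^2(\Omega)$. Young's convolution inequality gives

$$
\|\phi_m\|\le \frac{|a_m|+\|g\|+\|h\|}{k_m}+\frac{\|u_m\|}{k_m^2}.
$$

The right-hand side is square-summable, so (4) defines a state $\phi\in L^2(\Omega)$. By Parseval's identity,

$$
J(u)=\frac2L\sum_{m\ge1}J_m(u_m)<\infty,\qquad J_m(u_m)=\|\phi_m\|^2+\|u_m\|^2. \tag{5}
$$

## III. Motivating example: the heat equation

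This section explains why we optimize only at the frequencies $k_m$. It is not used in the proofs.

Take $c=0$, $L=\pi$, $g=h=0$, and $\phi_0=\sin x$. Only the first mode is excited, and Lemma 1 below gives the optimal pair

$$
\phi^*=e^{-\sqrt2\,t}\sin x,\qquad u^*=-(\sqrt2-1)\phi^*. \tag{6}
$$

Optimizing separately at every real $k$, as in [5, Section IV], leads to the law

$$
\hat u(k,t)=-p(k)\Big[\hat\phi(k,t)+\int_t^\infty e^{\omega(k)(t-\tau)}\big(e^{-ikL}\phi_x(L,\tau)-\phi_x(0,\tau)\big)\,d\tau\Big].
$$

The pair (6) violates this law. At $k=0$ the left-hand side is $-2(\sqrt2-1)e^{-\sqrt2 t}$, and the right-hand side is $-2(2-\sqrt2)e^{-\sqrt2 t}$. The reason is that the Neumann values depend on the control, so the real frequencies remain coupled. The equations (4) contain no Neumann values and are decoupled.

## IV. Optimal control at real frequencies

For a bounded continuous function $f$ on $[0,\infty)$, and for $\kappa$ with $\operatorname{Re}\omega(\kappa)>0$, define

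$$
f^+(\kappa,t)=\int_t^\infty e^{\omega(t-\tau)}f(\tau)\,d\tau,\qquad
\check f(\kappa,t)=\int_0^t e^{\omega\tau}\big[f(\tau)-p\,f^+(\kappa,\tau)\big]\,d\tau. \tag{7}
$$

**Lemma 1.** *Evaluate $w,\omega,p$ at a fixed $k>0$. Let $a\in\mathbb C$, and let $v\in L^2(0,\infty)$ be bounded and continuous. Subject to $y'=-wy+u+v$ and $y(0)=a$, the cost $\|y\|^2+\|u\|^2$ has the unique minimizer*

$$
y=e^{-\omega t}(a+\check v),\qquad u=-p\,(y+v^+). \tag{8}
$$

*Proof.* By Young's inequality, $v^+$, $y$, and $u$ belong to $L^2$. We have $y'=-\omega y+v-pv^+$ and $(v^+)'=\omega v^+-v$. Since $\omega-p=w$ and $p\omega=1-pw$, it follows that

$$
y'=-wy+u+v,\qquad u'=p\omega y-pwv^+=wu+y.
$$

Any competitor of finite cost is $(y+\eta,u+\nu)$, with $\eta,\nu\in L^2$, $\eta'=-w\eta+\nu$, and $\eta(0)=0$. Then

$$
(\bar u\eta)'=\bar y\eta+\bar u\nu. \tag{9}
$$

Both $\bar u\eta$ and its derivative are integrable, so $\bar u\eta\to0$ at infinity, and (9) integrates to zero. The competitor therefore costs exactly $\|\eta\|^2+\|\nu\|^2$ more. ∎

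By Lemma 1, the unique minimizer of $J_m$ is $u_m^*(t)=Q_m(k_m,t)$, where

$$
Q_m(\kappa,t)=-p\,\big[e^{-\omega t}(a_m+\check v_m)+v_m^+\big]. \tag{10}
$$

Since $\sum_m\|u_m^*\|^2\le\sum_mJ_m(0)<\infty$, the $u_m^*$ are the sine coefficients of a function $u^*\in L^2(\Omega)$. By (5), $u^*$ is the unique minimizer of $J$.

## V. Integral representation in the complex plane

Fix $\theta\in(0,\pi/4)$ and let $\mathcal D^+=\{\theta<\arg\kappa<\pi-\theta\}$. Its boundary $\partial\mathcal D^+$ is oriented from left to right. The choice in [5] is $\theta=\frac14\arctan(1/c)$, which is $\pi/8$ when $c=0$.

**Theorem 1** ([5, Theorem 2], corrected as in Remark 2). *Under Assumption 1, the problem (1)–(2) has a unique optimal control. For $(x,t)\in\Omega$ it is given by the absolutely convergent integrals*

$$
u^*(x,t)=-\int_{-\infty}^{\infty}e^{ikx-\omega t}\,p\,\hat\phi_0(k)\,\frac{dk}{2\pi}
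+\int_{\partial\mathcal D^+}\frac{e^{-\omega t}p\,U_1}{\Delta}\,\frac{d\kappa}{2\pi}
-\int_{\partial\mathcal D^+}\frac{U_2}{\Delta}\,\frac{d\kappa}{2\pi}, \tag{11}
$$

*where $\Delta=e^{i\kappa L}-e^{-i\kappa L}$ and*

$$
\begin{aligned}
U_1&=2\sin(\kappa x)\big[ie^{i\kappa L}\hat\phi_0(\kappa)-2\kappa\check h\big]+2\sin(\kappa(L-x))\big[i\hat\phi_0(-\kappa)-2\kappa\check g\big],\\
U_2&=-4\kappa\sin(\kappa x)\big[h(t)-p\,h^+\big]-4\kappa\sin(\kappa(L-x))\big[g(t)-p\,g^+\big].
\end{aligned}
$$

*Remark 2.* In the notation of [5], $\check g=\tilde g_0-\hat p\,\underline g_0$ with $\underline g_0=\int_0^te^{\omega\tau}g^+\,d\tau$, and similarly for $h$. The statement printed there has $\underline g_0,\underline h_0$ in $U_2$ where we have $g^+,h^+$, and otherwise agrees with (11). This is a misprint. The computation in [5] produces $U_2=e^{-\omega t}\partial_tU_1$, which is the expression above. Moreover, the printed integral diverges in general: if $h=0$ and $g=1$ on $[0,2t]$, then $\underline g_0\sim e^{\omega t}/\omega^2$ along the contour, and the integrand is unbounded.

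*Proof.* We begin with two bounds. On the double sector $S=\{|\operatorname{Im}\kappa|\le|\operatorname{Re}\kappa|\tan\theta\}$, we have $|\arg w|\le2\theta$ or $w=0$. Hence $w^2+1\ne0$ and $|\arg(w^2+1)|\le4\theta<\pi$. So $\omega$ is even, holomorphic, and nonzero near $S$, with $|\arg\omega|\le2\theta$ on $S$. Since $|\omega|\sim|\kappa|^2$ at infinity, $\operatorname{Re}\omega\ge\delta(1+|\kappa|^2)$ on $S$ for some $\delta>0$. Also $|p|\le1/\operatorname{Re}\omega$, because $\operatorname{Re}w\ge0$. By (7), for $f=g$ or $h$,

$$
|p|+|f^+|+|e^{-\omega t}\check f|\le\frac{C}{1+|\kappa|^2},\qquad\kappa\in S,\ t\ge0. \tag{12}
$$

The functions $p$, $f^+$, and $\check f$ are also even and holomorphic near $S$.

Next, the function

$$
s(x)=\frac{\sin\kappa x}{\sin\kappa L}=e^{i\kappa(L-x)}\,\frac{1-e^{2i\kappa x}}{1-e^{2i\kappa L}}
$$

is holomorphic in $\kappa$ near $\overline{\mathcal D^+}$, the singularity at $0$ being removable. The second expression gives

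$$
|s(x)|\le Ce^{-(L-x)\operatorname{Im}\kappa},\qquad\kappa\in\overline{\mathcal D^+},\ 0\le x\le L. \tag{13}
$$

*1) A single integral.* Let

$$
E(x)=\int_0^Le^{i\kappa|x-\xi|}\phi_0(\xi)\,d\xi,
$$

which is bounded for $\operatorname{Im}\kappa\ge0$. Since $E(0)=\hat\phi_0(-\kappa)$, $E(L)=e^{i\kappa L}\hat\phi_0(\kappa)$, and $\Delta=2i\sin\kappa L$,

$$
\begin{aligned}
U_1/\Delta&=\big[E(L)+2i\kappa\check h\big]s(x)+\big[E(0)+2i\kappa\check g\big]s(L-x),\\
U_2/\Delta&=2i\kappa\big[h(t)-ph^+\big]s(x)+2i\kappa\big[g(t)-pg^+\big]s(L-x).
\end{aligned}
$$

By (12) and (13), the integrals in (11) converge absolutely. The terms containing $g(t)$ and $h(t)$ contribute nothing. Indeed, for $0<x<L$, the functions $\kappa s(x)$ and $\kappa s(L-x)$ are holomorphic and decay exponentially in $\mathcal D^+$, so Cauchy's theorem applies.

Write out $\hat\phi_0$ in the first integral of (11). As $pe^{-\omega t}$ is even, we may replace $e^{ik(x-\xi)}$ by $e^{ik|x-\xi|}$, which turns the integrand into $pe^{-\omega t}E(x)$. This function is holomorphic and $O(|\kappa|^{-2})$ between $\mathbb R$ and $\partial\mathcal D^+$, so the path can be moved to $\partial\mathcal D^+$.

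Put $G=e^{-\omega t}\check g+g^+$ and $H=e^{-\omega t}\check h+h^+$. The right-hand side of (11) is now

$$
I(x,t)=\int_{\partial\mathcal D^+}p\,Y(x)\,\frac{d\kappa}{2\pi}, \tag{14}
$$

where

$$
Y(x)=-e^{-\omega t}E(x)+\big[e^{-\omega t}E(0)+2i\kappa G\big]s(L-x)+\big[e^{-\omega t}E(L)+2i\kappa H\big]s(x).
$$

By (12) and (13), $|pY|\le C/(1+|\kappa|^2)$ on the contour, uniformly on $[0,L]\times[0,\infty)$. Thus $I$ is continuous on this closed strip, and its sine coefficients can be computed under the integral sign.

*2) Green's identity.* Differentiation in $x$ gives $E''+\kappa^2E=2i\kappa\phi_0$ and $s''+\kappa^2s=0$. Also $s(0)=0$ and $s(L)=1$. Hence

$$
-Y''-\kappa^2Y=2i\kappa e^{-\omega t}\phi_0,\qquad Y(0)=2i\kappa G,\qquad Y(L)=2i\kappa H.
$$

By (3),

$$
(k_m^2-\kappa^2)Y_m=2i\kappa\big[e^{-\omega t}a_m+k_m\big(G-(-1)^mH\big)\big].
$$

Comparison with (10) shows that $pY_m=2i\kappa\,Q_m/(\kappa^2-k_m^2)$.

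*3) One residue.* It follows that

$$
I_m(t)=-\frac1{2\pi i}\int_{\partial\mathcal D^+}\frac{2\kappa\,Q_m(\kappa,t)}{\kappa^2-k_m^2}\,d\kappa .
$$

Since $Q_m$ is even, the substitution $\kappa\to-\kappa$ replaces the left ray of the contour by the incoming ray $\arg\kappa=-\theta$, with the same integrand. The contour becomes the clockwise boundary of the sector $|\arg\kappa|<\theta$. There the integrand is $O(|\kappa|^{-3})$ by (12), and its only possible pole is $k_m$, with residue $Q_m(k_m,t)$. Therefore

$$
I_m(t)=Q_m(k_m,t)=u_m^*(t)\qquad\text{for all }m\ge1,\ t\ge0.
$$

By completeness of the sine system, $I=u^*$. ∎

*Remark 3.* If $g$ and $h$ are smooth, then $u^*\in C^\infty(\Omega)$, so $u^*$ is also optimal among the smooth controls used in [5]. On compact subsets of $\Omega$, each integrand in (11) decays exponentially in $|\kappa|$, through $e^{-\omega t}$ or through (13). Derivatives in $x$ cost only powers of $\kappa$. So do derivatives in $t$, because $\partial_tf^+=\omega f^+-f$ and $\partial_t(e^{-\omega t}\check f)=-\omega e^{-\omega t}\check f+f-pf^+$. We may therefore differentiate under the integrals to any order.

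*Remark 4.* In [5] the infinite horizon is reached by dropping the terminal cost and letting $T\to\infty$. This gives the same control. In Lemma 1, let $(y+\eta,u+\nu)$ be optimal on $[0,T]$, and put $N^2=\int_0^T(|\eta|^2+|\nu|^2)\,dt$. Optimality and (9) give $N^2+2\operatorname{Re}[\bar u(T)\eta(T)]\le0$, while $(|\eta|^2)'\le2|\eta\nu|$ gives $|\eta(T)|\le N$. Thus $N\le2|u(T)|$. Each $u_m^*(T)$ tends to zero, since $u_m^*$ and its derivative are in $L^2$, and $|u_m^*(T)|\le C/m^2$ by (10) and (12). Summing over the modes, the distance in $L^2((0,L)\times(0,T))$ between $u^*$ and the optimal control for horizon $T$ tends to zero.

## VI. Optimal control in feedback form

The feedback form requires no further contour integration.

**Theorem 2** ([5, Theorem 3], corrected as in Remark 5). *Under Assumption 1, the control (11) and its state $\phi^*$ satisfy*

$$
u^*(x,t)=-\int_0^L\big[\Gamma(x,\xi)-\Gamma(x,-\xi)\big]\phi^*(\xi,t)\,\frac{d\xi}{2L}
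-\frac2L\sum_{m\ge1}p(k_m)\,v_m^+(k_m,t)\sin(k_mx), \tag{15}
$$

*where $v_m^+=k_m[g^+-(-1)^mh^+]$ and*

$$
\Gamma(x,\xi)=\sum_{m\in\mathbb Z}p(k_m)e^{ik_m(x-\xi)}.
$$

*Both series converge absolutely and uniformly.*

*Remark 5.* The kernel is the Toeplitz plus Hankel kernel of [4], [5]. Besides the correction in Remark 2, formula (15) differs from the one printed in [5] in four ways:

- The overall sign is reversed, as (6) requires.
- The series for $\Gamma$ has $k_m$ in place of $m$.
- The additive term has a factor $1/L$.
- The terms containing $g(t)$ and $h(t)$ are absent. They are multiples of $\sum k_m\sin(k_mx)$ and $\sum(-1)^mk_m\sin(k_mx)$, which diverge and have Abel sum zero for $0<x<L$.

*Proof.* By (12), the terms of $\Gamma$ are $O(m^{-2})$ and those of the series in (15) are $O(m^{-3})$. By (8) and (12), $|\phi_m^*(t)|\le|a_m|+C/m$, so $\phi^*(\cdot,t)\in L^2(0,L)$ for every $t$. Since

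$$
\Gamma(x,\xi)-\Gamma(x,-\xi)=4\sum_{m\ge1}p(k_m)\sin(k_mx)\sin(k_m\xi),
$$

the right-hand side of (15) is continuous in $x$ and has sine coefficients $-p(k_m)[\phi_m^*+v_m^+]$. These equal $u_m^*$ by (8). ∎

## VII. Conclusions

Under Assumption 1, we proved the corrected integral representation and feedback form of [5] for the reaction-diffusion equation with Dirichlet data. The representation is the single integral (14), which converges uniformly up to the boundary and the initial time. Its verification takes one application of Green's identity and one residue.

We have not treated the procedure that [5] outlines for equations of higher order. Our argument uses the sine functions through their completeness and Green's identity, so other self-adjoint boundary value problems are a natural next case. They would require a substitute for the bound (13).
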